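# Single-Pass Inversion: Why a Model That Knows What It Knows Stops Reading the Context

Claude

*Autonomous unpublished manuscript*

## Abstract

During instruction finetuning, a language model's reliance on its context can rise and then fall. Goyal et al. (2025) observed this *context-parametric inversion* within the first epoch, but their one-layer explanation trains on the same examples twice. We ask what produces inversion when no example is repeated. If copying the context is better on average than recalling from memory, their model cannot invert on fresh batches, at any learning rate. It can once the attention keys carry **self-knowledge**, a noisy signal of whether the model knows the fact. We give a criterion for general key distributions and a sharp closed-form threshold for Gaussian keys of small amplitude. Below the threshold, context reliance increases to one. Above it, reliance rises almost to one and then drops permanently. The attention head then converges to the optimal linear probe for "do I know this?", and the final reliance on known facts equals that probe's error rate to the power $1+o(1)$ as the probe improves. Removing one direction from the key–query gradient eliminates the inversion.

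## 1 Introduction

A user who supplies a document usually wants the model to answer from it, even when the model remembers something else. Goyal et al. (2025) showed that instruction finetuning first strengthens this behavior and then weakens it. They traced the decline to *non-context-critical* examples, whose context repeats what the model already knows.

Their experiments and their theory differ in one respect. In the experiments, the decline begins before the first epoch ends. In the proof, the model takes two large steps on one batch. The first step moves each example's attention along embedding directions private to that example, and the second step depends on those private changes. A fresh example has no such history. So what causes inversion in a single pass?

We find that the model must be able to recognize, on first sight, the subjects it knows. Language models have linear features of this kind (Ferrando et al., 2025), and we add them to the one-layer model. Finetuning then teaches two things. The model quickly learns that the context is the better source on average. It more slowly learns which subjects are exceptions. These are the well-known subjects from which knowledge-conflict benchmarks are built.

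The second process can stall. Using a noisy feature sends some attention to subjects the model does not know, and this cost can trap training at full context reliance. We compute exactly when the trap disappears. In one symmetric setting, if a linear probe separates known from unknown subjects with 84% accuracy, inversion sets in at about 1% non-context-critical data. At 93% accuracy it sets in at about 0.04%. We also determine where training ends, and how much filtering is needed to prevent the drop.

To our knowledge, this is the first proof of context-parametric inversion without repeated data. It holds at vanishing learning rate, with the value matrix frozen or trained. All our results concern a one-layer model, and we report no experiments.

## 2 Related Works

**Knowledge conflicts and finetuning dynamics:** Our architecture and the two kinds of examples come from Goyal et al. (2025), who build on Ghosal et al. (2024). Their two-step theorem is the closest earlier result. In-context learning can also be transient in pretraining (Singh et al., 2023). Chan et al. (2024) model this by a gate between an in-context predictor and an in-weight predictor that improves as inputs recur, and Musat et al. (2026) analyze the competition in population dynamics. We share the gating viewpoint. In our setting neither predictor improves, and no subject recurs.

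**Self-knowledge:** Language models can predict what they know (Kadavath et al., 2022), even from the subject's representation alone (Gottesman and Geva, 2024). Ferrando et al. (2025) find entity-recognition directions in base models, show that they affect attention to the entity, and suggest that they act through the keys. Du et al. (2024) find that familiar entities are less susceptible to context. These observations motivate our model. Our contribution is to prove what finetuning does with such a signal.

**Routing:** Attention over two tokens is a router between two experts. Rastegar (2026) and Xu et al. (2026) give local criteria for a router to begin separating inputs. Our threshold concerns the whole trajectory: separation begins on both sides of it.

## 3 Finetuning in a Single Pass

**Model Setup.** An input $[c,s,r]$ consists of a context, a subject and a relation. As in Goyal et al., the relation attends only to the other two tokens, and the head $W_H$ is frozen. With $\sigma$ the logistic function, the logits are
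$$W_H^\top W_V\big(p\,\phi(c)+q\,\phi(s)\big),\qquad p=1-q=\sigma(x),\qquad x=(\phi(c)-\phi(s))^\top W_{KQ}\,\phi(r).$$
Initially $x=0$ on every input.

**Data Structure.** Every example has a new context and a new subject, with embeddings
$$\phi(c)=\frac{\tilde c+\theta_C}{\sqrt2},\qquad \phi(s)=\frac{\tilde s+\theta_S}{\sqrt2}+\sqrt\epsilon\,\xi .$$
The private directions $\tilde c,\tilde s$, the shared directions $\theta_C,\theta_S$, and $\phi(r)$ are orthonormal. The new ingredient is the *key feature* $\xi\in\mathbb R^k$, which lies in a further orthogonal subspace. The parameter $\epsilon$ sets its amplitude.

The answer $y$ is uniform over $N+1$ possibilities and independent of everything else. The pretrained values satisfy
$$W_H^\top W_V\phi(c)=a\,e_y,\qquad W_H^\top W_V\phi(s)=m\,e_y .$$
Here $a>0$ is the *copy strength* and $m$ is the subject's *memory strength*. The pairs $(m,\xi)$ are i.i.d. We call a subject *known* if $m>a$.

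**Assumption 1.** The vector $(m,\xi)$ is sub-Gaussian, $\mathbb P(m>a)>0$, and $\mathbb E\,m<a$.

Thus the context is always correct and is the stronger source on average.

**Objective.** The cross-entropy on an example is $f(pa+qm)$, where $f(z)=\log(1+Ne^{-z})$. On a fresh example the attention logit has the form $x=u-\langle w,\xi\rangle$ (Appendix A.2). We define the population loss and the *context reliance* by
$$L(u,w)=\mathbb E\,f(pa+qm),\qquad R=\mathbb E[\,p\mid m>a\,].$$
Given a counterfactual context about a known subject, the model follows the context exactly when $pa>qm$. If all known subjects have $m=b$, Markov's inequality therefore puts counterfactual accuracy between $1-\frac{a+b}{a}(1-R)$ and $\frac{a+b}{b}R$.

Goyal et al. identify contexts with answer tokens, and obtain this same loss with $\epsilon=0$ and $m\in\{0,b\}$. In their notation, $a=\operatorname{logit}\delta_C+\log N$ and $b=\operatorname{logit}\delta_M+\log N$, where $N=K_A-1+(e^{o_r}+K_S)e^{-o_c}$. They assume that at least half the examples have $m=0$. This implies $\mathbb E\,m<a$ whenever $b<2a$, which holds for large vocabularies at fixed $\delta_C,\delta_M$.

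## 4 Why Does Inversion Happen on Fresh Data?

We first rule out two candidate explanations.

### 4.1 Does memorization in the value matrix cause it?

**Proposition 1 (Single-Pass Dynamic).** Run one-pass SGD with step size $\eta$ on $W_{KQ}$, with $W_V$ either frozen or trained. As $\eta\to0$, the pair $(u,w)$ at step $\lfloor t/\eta\rfloor$ converges in probability, uniformly on bounded time intervals, to the solution of
$$\dot u=-\partial_uL,\qquad \dot w=-\epsilon\nabla_wL,\qquad u(0)=0,\quad w(0)=0. \tag{1}$$
The effect of the $W_V$ updates on fresh inputs tends to zero.

The value matrix stores facts along private directions, which never recur. From now on, $R(t)$ denotes reliance along (1).

### 4.2 Are non-context-critical examples enough?

**Proposition 2 (No Inversion without Self-Knowledge).**

(a) Let $\epsilon=0$ and freeze $W_V$. Train on fresh minibatches, each with average memory strength below $a$. For any positive step sizes, reliance strictly increases at every step.

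(b) If $\mathbb E[\xi\mid m]=0$, then for every $\epsilon$, $R(t)$ strictly increases to $1$.

Both propositions are proved in Appendix A.2. Part (a) applies to the exact model of Goyal et al. when $b<2a$. Their second phase disappears if the second step uses a new batch of the same composition.

## 5 Theoretical Analysis of Self-Knowledge

### 5.1 Training Dynamic

Once attention to the context is nearly complete, the attention left for a subject is about $e^{-u}e^{\langle w,\xi\rangle}$. The advantage of the context, weighted by where this attention goes, is
$$H(w)=\mathbb E\big[(a-m)\,e^{\langle w,\xi\rangle}\big].$$
Assumption 1 gives $H(0)>0$. Let $\bar w$ solve $\bar w'=-\nabla H(\bar w)$ with $\bar w(0)=0$.

**Theorem 1 (Criterion for Inversion).**

(i) Suppose $H(\bar w(\tau))<0$ for some $\tau$. Then there are $c_*,\delta>0$ such that, for all sufficiently small $\epsilon>0$,
$$\sup_t R(t)\ge 1-e^{-c_*/\epsilon},\qquad \limsup_{t\to\infty}R(t)\le1-\delta .$$

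(ii) Suppose $\bar w$ converges to a point $w_*$ with $H(w_*)>0$ and $\nabla^2H(w_*)\succ0$. Then for all sufficiently small $\epsilon>0$, $R(t)$ strictly increases to $1$.

The proof is in Appendix A.3. Informally, $w$ descends $H$, while $u$ rises as long as $H>0$. If $H$ changes sign, the leftover attention has become useful, and training starts to enlarge it.

### 5.2 How Much Self-Knowledge Is Needed?

We solve two families. In both, $\Sigma\succ0$, $\Delta\ne0$ and $d^2=\Delta^\top\Sigma^{-1}\Delta$.

- **Two classes.** A fraction $\pi\in(0,a/b)$ of examples are non-context-critical, with $m=b>a$ and $\xi\sim\mathcal N((1-\nu)\Delta,\Sigma)$. The rest have $m=0$ and $\xi\sim\mathcal N(-\nu\Delta,\Sigma)$. The number $\nu\in[0,1]$ locates the origin between the class means. The best probe for the class has balanced error $\Phi(-d/2)$, where $\Phi$ is the normal distribution function.
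- **Graded memory.** The vector $(m,\xi)$ is jointly Gaussian, with $\xi\sim\mathcal N(0,\Sigma)$ and $\operatorname{Cov}(\xi,m)=\Delta$. Here $d$ is the standard deviation of the probe's prediction $\mathbb E[m\mid\xi]$.

**Theorem 2 (Sharp Threshold).** For two classes, put
$$\lambda=\log\frac{(1-\pi)\,a}{\pi\,(b-a)},\qquad \Psi=\Big(\nu-\frac12\Big)d^2+\int_0^d\sqrt{4+z^2}\,dz .$$
For graded memory, put $\lambda=a-\mathbb E\,m$ and $\Psi=2d$. In both families, case (i) of Theorem 1 holds if $\lambda<\Psi$, and case (ii) holds if $\lambda>\Psi$.

The proof is in Appendix A.4. The number $\lambda>0$ measures how strongly the data favor the context, and $\Psi$ increases with the quality of the probe. For two classes, inversion occurs when $\pi$ exceeds
$$\pi_*=\frac{a}{a+(b-a)e^{\Psi}}. \tag{2}$$
For $b=2a$ this gives:

| $d$ | Balanced probe accuracy | $\pi_*$ at $\nu=1/2$ | $\pi_*$ at $\nu=0$ |
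|---|---|---|---|
| $\to0$ | 50% | 50% | 50% |
| 1 | 69% | 11% | 17% |
| 2 | 84% | 1.0% | 7.0% |
| 3 | 93% | 0.04% | 3.6% |

For every $d>0$, $H$ is negative somewhere, so some attention rule has lower loss than always copying. The threshold decides whether training reaches such a rule.

### 5.3 Where Does Training End?

The next result needs no restriction on the amplitude. Write $\delta_M=e^b/(e^b+N)$ for the confidence of the pretrained memory in a known fact.

**Theorem 3 (The Head Becomes a Knowledge Probe).** Consider two classes with $\lambda<\Psi$, and let $\epsilon>0$ be arbitrary.

(a) The flow (1) converges to a finite point, at which $w=\kappa\,\Sigma^{-1}\Delta$ for some $\kappa>0$. This is Fisher's linear discriminant between known and unknown subjects.

(b) The final reliance satisfies
$$\Phi(-d/2)\;\le\;R(\infty)\;\le\;\frac{2e^{\lambda}}{(1-\delta_M)^2}\,e^{-d^2/8}. \tag{3}$$
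On unknown subjects, the final mean attention to the context is at least $1-e^{-d^2/8}/(1-\delta_M)$.

(c) We have $R(\infty)\le1-\delta$ for some $\delta>0$ that is independent of $\epsilon$ and stays bounded away from zero as $\pi\downarrow\pi_*$.

(d) If $\epsilon\|\Delta\|^2<1-e^{-\lambda}$, then $\dot R(0)>0$.

The proof is in Appendix A.5. With $a,b,N,\pi$ fixed and $d\to\infty$, (3) gives
$$R(\infty)=\Phi(-d/2)^{1+o(1)}.$$
On this scale, the model attends to a conflicting context only as often as it fails to recognize that it knows the answer. This holds for any positive fraction of non-context-critical data. Meanwhile the loss decreases throughout, and the model still reads the context for unknown subjects.

Part (c) shows that the transition at $\pi_*$ is a jump. Parts (b) and (d) give a rise followed by a collapse under explicit conditions, without taking $\epsilon\to0$.

## 6 Potential Mitigation Strategies

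**How much must be filtered?** Goyal et al. remove examples that are easy to predict without the context. For two classes this lowers $\pi$, and at small amplitude the level to reach is (2). As $d\to\infty$, we have $\Psi=\nu d^2+2\log d+1+o(1)$, so $\pi_*\asymp d^{-2}e^{-\nu d^2}$. No fixed positive residual fraction is safe for all models.

**Does counterfactual augmentation move the threshold?** Give a random fraction $\gamma$ of known subjects a false context, with the label taken from that context. Their loss is
$$F(q)=\log\big(e^{(1-q)a}+e^{qb}+N-1\big)-(1-q)a .$$
This function satisfies (4) below with $m=-b/N$, and the proof of Theorem 1 uses only (4). Hence Theorem 2 holds with $b$ replaced in $\lambda$ by $b_\gamma=b-\gamma b(1+1/N)$, provided $b_\gamma>a$. For $b=2a$ and large $N$, taking $\gamma=1\%$ raises $\lambda$ by only about $0.02$. A little augmentation barely changes whether attention drops, although it may change how far.

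**Removing one direction from the gradient.** Let $P$ project orthogonally to $\Delta$, and replace $\nabla_{W_{KQ}}$ by $P\nabla_{W_{KQ}}$. This replaces $\xi$ by $P\xi$ in (1). In both families $\mathbb E[P\xi\mid m]=0$. By Proposition 2(b), reliance then increases to $1$ for every $d$, every $\epsilon$ and every mixture satisfying Assumption 1. The cost is that the loss tends to $f(a)$, the loss of pure copying. The projection is borrowed from linear concept erasure (Belrose et al., 2023), and ablating a concept during finetuning was proposed by Casademunt et al. (2025).

## 7 Conclusion

In a one-layer transformer trained on fresh data that favor the context, redundant examples cause inversion when the keys identify them well enough. This suggests two tests on real models. The decline should concentrate on entities that a probe marks as known, and ablating that probe's direction from the key updates should reduce it.

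The analysis has limits. The no-inversion half of the threshold is proved only for small $\epsilon$, and we do not treat $\lambda=\Psi$. As $\epsilon\to0$, the drop in Theorem 1 takes time exponential in $1/\epsilon$. Statements at infinite time concern the flow, which SGD tracks on finite horizons. Finally, copy and memory strengths are stored in private directions. A shared, trainable copying circuit could strengthen until it reverses the drop, and we leave that case open.

## A Appendix

### A.1 Definitions and Notation

Let $g(z)=-f'(z)=N/(N+e^z)$ and $g_0=g(a)$. Write the loss of one example as $F_m(q)=f(a+q(m-a))$, or as $\ell_m(x)=F_m(\sigma(-x))$. Then
$$F_m(0)=f(a),\qquad F_m'(0)=g_0(a-m),\qquad 0\le F_m''\le C(1+m^2). \tag{4}$$
By convexity,
$$-\ell_m'(x)=pq\,F_m'(q)\ge g_0\,pq\,(a-m). \tag{5}$$
Constants $C,c_0,c_1,\dots$ are positive. The letter $G$ denotes a standard normal variable, with density $\varphi$. Since $\nabla L$ is bounded, (1) has a solution for all time, and $L$ is nonincreasing along it.

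### A.2 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Let $\Pi$ project onto the span of $\theta_C$, $\theta_S$ and the feature subspace. Updates of $W_{KQ}\phi(r)$ are multiples of $\phi(c)-\phi(s)$. Updates of $W_V$ have rows in the span of $\phi(c),\phi(s)$. So neither touches the private directions of unseen tokens.

Put $\mathbf k=(W_{KQ}-W_{KQ}^{(0)})\phi(r)$. Let $u=\langle\theta_C-\theta_S,\mathbf k\rangle/\sqrt2$, let $w$ be $\sqrt\epsilon$ times the feature component of $\mathbf k$, and let $B=W_H^\top(W_V-W_V^{(0)})\Pi$. A fresh example has $x=u-\langle w,\xi\rangle$ and logits
$$\mathbf z=(pa+qm)e_y+B\mathbf h,\qquad \mathbf h=\Pi\big(p\phi(c)+q\phi(s)\big).$$
Thus $(u,w,B)$ is a finite-dimensional Markov chain. At $B=0$ its increments are $\eta$ times
$$-\ell_m'(x),\qquad \epsilon\,\ell_m'(x)\,\xi,\qquad W_H^\top W_H\big(e_y-\operatorname{softmax}\mathbf z\big)\mathbf h^\top,$$
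with the last absent if $W_V$ is frozen. The last averages to zero over the uniform label $y$. Hence the solution of (1), together with $B=0$, solves the mean equation.

Locally in the state, the increments divided by $\eta$, and their derivatives, are bounded by polynomials in $|m|$ and $\|\xi\|$. Stop the chain when it leaves the unit neighborhood of the mean path on a given time interval. The drift is Lipschitz there, and the accumulated noise is a martingale with variance $O(\eta)$. Doob's and Grönwall's inequalities give the claim. ∎

*Proof of Proposition 2.* (a) All examples in a fresh batch have $x=u$. Averaging (5) over the batch shows that $u$ strictly increases.

(b) We have $\nabla_wL(u,0)=-\mathbb E[\ell_m'(u)\xi]=0$, so $w\equiv0$. By (5), $\dot u\ge g_0\,\sigma'(u)(a-\mathbb E\,m)>0$. Hence $u\uparrow\infty$. ∎

### A.3 Proof of Theorem 1

Constants in this subsection do not depend on $\epsilon$.

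**Lemma 1.** Uniformly for $u\in\mathbb R$ and $w$ in a compact set,
$$\begin{aligned}
L&=f(a)+g_0e^{-u}H(w)+O(e^{-2u}),\\
-\partial_uL&=g_0e^{-u}H(w)+O(e^{-2u}),\\
\nabla_wL&=g_0e^{-u}\nabla H(w)+O(e^{-2u}).
\end{aligned}$$

*Proof.* For all $x$ we have $q\le e^{-x}$, $|q-e^{-x}|\le e^{-2x}$ and $|pq-e^{-x}|\le2e^{-2x}$. By (4), both $\ell_m(x)-f(a)$ and $-\ell_m'(x)$ differ from $g_0(a-m)e^{-x}$ by at most $C(1+m^2)e^{-2x}$. Take expectations, using $\nabla_wL=-\mathbb E[\ell_m'(x)\xi]$ and sub-Gaussianity. ∎

**Lemma 2.** Let $I(\tau)=\int_0^\tau H(\bar w)$. In case (i), $I$ becomes negative within the interval of existence of $\bar w$.

*Proof.* The function $H(\bar w)$ is nonincreasing and eventually negative, so the claim is clear if $\bar w$ exists forever. Otherwise $\|\bar w\|\to\infty$ at a finite time. If $I$ stayed nonnegative, $|H(\bar w)|$ would be integrable up to that time. For $\tau'<\tau$ with $H(\bar w(\tau'))<0$, Cauchy–Schwarz gives
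$$\|\bar w(\tau)-\bar w(\tau')\|^2\le\int_{\tau'}^\tau|H|\int_{\tau'}^\tau\frac{\|\nabla H\|^2}{|H|}=\Big(\int_{\tau'}^\tau|H|\Big)\log\frac{|H(\bar w(\tau))|}{|H(\bar w(\tau'))|}.$$
Sub-Gaussianity gives $\log|H(w)|\le C(1+\|w\|^2)$. Choose $\tau'$ so that the remaining integral of $|H|$ is below $1/(2C)$. The right side is then at most $\frac12\|\bar w(\tau)\|^2+O(1)$, which contradicts $\|\bar w\|\to\infty$. ∎

**First phase.** Change time by $d\tau=\epsilon g_0e^{-u}\,dt$. By Lemma 1, for bounded $w$,
$$\epsilon u'=A(u,w)=H(w)+O(e^{-u}),\qquad w'=-\nabla H(w)+O(e^{-u}), \tag{6}$$
where $A=-e^u\partial_uL/g_0$. By (5), $A(u,0)\ge\sigma(u)^2H(0)\ge H(0)/4$ for $u\ge0$. Using continuity for bounded $u$ and (6) for large $u$, we find $r_0>0$ such that $A\ge c_1$ and $\|w'\|\le C$ on $\{u\ge0,\ \|w\|\le r_0\}$.

So on some interval $[0,\tau_0]$ independent of $\epsilon$, we have $\|w\|\le r_0$ and $u\ge c_1\tau/\epsilon$. We may shrink $\tau_0$ below. Since $1-R\le Ce^{-u}$ on this interval, the bound on $\sup R$ follows.

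**Tracking.** Fix $\tau_*>\tau_0$ in the interval of existence of $\bar w$, and a large level $U$. For small $\epsilon$ we have $u(\tau_0)>U$. Let $\tau_U\le\infty$ be the first later time at which $u=U$. Up to time $\min(\tau_*,\tau_U)$,
$$\int e^{-u}\,d\tau\le\epsilon/c_1+\tau_*e^{-U}.$$
Apply Grönwall's inequality to (6) in a ball containing the unit neighborhood of $\bar w([0,\tau_*])$. For large $U$ and small $\epsilon$, it keeps $w$ in that ball and gives
$$\|w-\bar w\|+|\epsilon u-I|\le C(\epsilon+e^{-U})\quad\text{on }[0,\min(\tau_*,\tau_U)], \tag{7}$$
with $C$ independent of $U$.

**Second phase, case (i).** Choose $\tau_*$ with $I(\tau_*)<0$. The function $I$ is concave with $I(0)=0<I'(0)$. It therefore has exactly one zero $\tau_1\in(0,\tau_*)$, and $H(\bar w(\tau_1))=-c_2<0$. Take $\tau_0<\tau_1$.

Choose $U$ large and then $\epsilon$ small. We must have $\tau_U\le\tau_*$, since otherwise (7) would give $u(\tau_*)<0$. Hence $|I(\tau_U)|\le\epsilon U+C(\epsilon+e^{-U})$. This forces $\tau_U$ close to $\tau_1$, so $H(w(\tau_U))\le-c_2/2$. By Lemma 1,
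$$L\le f(a)-g_0c_2e^{-U}/4$$
at time $\tau_U$, and therefore at all later times.

By (4), $L\ge f(a)-g_0\mathbb E[q(m-a)_+]$. So at all later times, Cauchy–Schwarz gives
$$(c_2e^{-U}/4)^2\le\big(\mathbb E[q(m-a)_+]\big)^2\le(1-R)\,\mathbb E(m-a)^2 .$$
Since $U$ does not depend on $\epsilon$, this proves (i).

**Case (ii).** Take a closed ball $\mathcal B$ around $w_*$ on which $H>0$, and on whose boundary $\langle\nabla H(w),w-w_*\rangle>0$. Choose $\tau_*$ with $\bar w(\tau_*)$ in its interior. Again take $U$ large and then $\epsilon$ small.

Since $H(\bar w)\ge H(w_*)$, (6) and (7) give $A\ge H(w_*)/2$ on $[\tau_0,\min(\tau_*,\tau_U)]$. So $u$ increases there, $\tau_U>\tau_*$, and $w(\tau_*)\in\mathcal B$. By (6), the set $[U,\infty)\times\mathcal B$ is forward invariant, and $A$ is bounded below on it by a positive constant.

Along the whole trajectory, then, $w$ stays in a compact set independent of $\epsilon$, $\|w'\|\le C$, and $u'\ge c_3/\epsilon$. In particular $R\to1$. Put $T=\langle w,\xi\rangle$. For $u\ge0$ we have $e^{T-u}\sigma(-T)^2\le pq\le e^{T-u}$. Therefore, for small $\epsilon$,
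$$R'=\mathbb E\big[pq\,(u'-\langle w',\xi\rangle)\mid m>a\big]\ge e^{-u}(c_4/\epsilon-C)>0. \qquad∎$$

### A.4 Proof of Theorem 2

Put $\mu=\langle w,\Delta\rangle$ and $v^2=w^\top\Sigma w$. Gaussian integration gives $H(w)=e^{v^2/2}\chi(\mu)$. With $h=-\chi'/\chi$, the two families have
$$\begin{aligned}
&\text{two classes:}&&\chi=(1-\pi)a\,e^{-\nu\mu}(1-e^{\mu-\lambda}),&&h=\nu+\frac1{e^{\lambda-\mu}-1};\\
&\text{graded memory:}&&\chi=\lambda-\mu,&&h=\frac1{\lambda-\mu}.
\end{aligned}$$
In both, $H$ has the sign of $\lambda-\mu$, and $\nabla H\neq0$ wherever $H=0$. On $\mu<\lambda$, the function $h$ is positive, increasing and convex, and
$$-\nabla H=H\cdot\big(h(\mu)\Delta-\Sigma w\big). \tag{8}$$
Critical points with $H>0$ are therefore the points $w=h(\mu)\Sigma^{-1}\Delta$ with $\mu=d^2h(\mu)$.

We claim that
$$\min_{\mu<\lambda}\big[d^2h(\mu)-\mu\big]=\Psi-\lambda. \tag{9}$$
Put $\omega=\lambda-\mu>0$. For graded memory, $\min(\omega+d^2/\omega)=2d$. For two classes, we minimize $\omega+(\nu-\frac12)d^2+\frac{d^2}2\coth\frac\omega2$. The minimum is at $\sinh(\omega/2)=d/2$ and equals
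$$\big(\nu-\tfrac12\big)d^2+2\operatorname{arsinh}(d/2)+d\sqrt{1+d^2/4}=\Psi .$$

Choose an orthonormal basis in which $\Sigma$ is diagonal and every $\Delta_i\ge0$. Let $\mathcal C$ be the cone of vectors $w\ge0$ with $w_i=0$ whenever $\Delta_i=0$. On $\mathcal C$,
$$c_0v\le\mu\le dv. \tag{10}$$
By (8), $\bar w$ stays in $\mathcal C$ while $H>0$.

**If $\lambda<\Psi$,** then (9) shows that
$$\nabla H\ne0\ \text{ on }\{H\ge0\}. \tag{11}$$
If $H(\bar w)$ stayed positive, then $\mu<\lambda$ and (10) would bound $\bar w$. It would have a critical limit point with $H\ge0$, contradicting (11). So $H(\bar w)$ reaches zero, and by (11) it becomes negative.

**If $\lambda>\Psi$,** choose $\mu_1<\lambda$ with $d^2h(\mu_1)<\mu_1$. In the box
$$0\le w_i\le\frac{\mu_1}{d^2}\frac{\Delta_i}{\Sigma_{ii}},$$
we have $0\le\mu\le\mu_1$ and $0<h(\mu)<\mu_1/d^2$. By (8), the box is invariant.

The convex function $d^2h(\mu)-\mu$ is positive at $0$ and negative at $\mu_1$. So it has exactly one zero $\mu_*$ between them, and $d^2h'(\mu_*)<1$. The box thus contains exactly one critical point, and $\bar w$ converges to it. At that point $H>0$ and
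$$\nabla^2H=H\cdot\big(\Sigma-h'(\mu_*)\Delta\Delta^\top\big)\succ0. \qquad∎$$

### A.5 Proof of Theorem 3

Keep $\mu$, $v$ and $\mathcal C$ from A.4. Subscripts $0$ and $1$ on $\mathbb E$ and $\mathbb P$ denote the unknown and known classes. Put
$$D_0=(1-\pi)a\,\mathbb E_0[pq\,g(pa)],\qquad D_1=\pi(b-a)\,\mathbb E_1[pq\,g(pa+qb)].$$
Gaussian integration by parts turns (1) into
$$\dot u=D_0-D_1,\qquad \dot w=\epsilon(\alpha\Delta-\beta\Sigma w), \tag{12}$$
where $\alpha=\nu D_0+(1-\nu)D_1>0$ and $\beta=\mathbb E\,\ell_m''(x)$. In particular, $w(t)\in\mathcal C$ for all $t$.

In class $j$ we can write $x=u-(j-\nu)\mu-vG$. By bounded convergence, uniformly in $w$,
$$L\to f(a)\ \text{ as }\ \frac u{1+v}\to+\infty,\qquad L\to\mathbb Ef(m)\ \text{ as }\ \frac u{1+v}\to-\infty. \tag{13}$$
By (5), $L(\cdot,0)$ is strictly decreasing, so $\mathbb Ef(m)>L(0,0)$. Consequently
$$u\ge-C(1+v)\quad\text{whenever }L(u,w)\le L(0,0). \tag{14}$$

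**Lemma 3.** Let $w\in\mathcal C$.

(a) There is $\Theta$ such that, for all large $v$, the condition $u\ge\Theta v$ implies $L<f(a)$ and $\partial_uL>0$.

(b) For each $\Theta'$ and all large $v$, the condition $|u|\le\Theta'v$ implies $u\,\partial_uL+\langle w,\nabla_wL\rangle>0$.

*Proof.* (a) In class $0$, write $x=x_0-vG$ with $x_0=u+\nu\mu\ge u$. The likelihood ratio of $x$, class $1$ against class $0$, is $e^{\rho G-\rho^2/2}$, where $\rho=\mu/v\in[c_0,d]$.

Let $\psi$ be either $q$ or $pq$. Then $\psi\le e^{-x}$ always, and $\psi\ge e^{-x}/4$ for $x\ge0$. Fix $M>0$ and let $\Theta=M+2$. For $u\ge\Theta v$,
$$\mathbb E_0[\psi;\,G<M]\le e^{Mv-x_0},\qquad \mathbb E_0[\psi;\,G\ge M]\ge\tfrac14\,\mathbb P(M+1\le G\le M+2)\,e^{(M+1)v-x_0}.$$
For large $v$ the second bound exceeds the first. Hence $\mathbb E_1\psi\ge\frac12e^{c_0M-d^2/2}\,\mathbb E_0\psi$. Monotonicity of $g$ and convexity of $f$ give
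$$\frac{D_1}{D_0}\ge e^{-\lambda}\frac{g(b)}{g(0)}\frac{\mathbb E_1pq}{\mathbb E_0pq},$$
$$L-f(a)\le(1-\pi)\big(f(0)-f(a)\big)\mathbb E_0q-\pi\big(f(a)-f(b)\big)\mathbb E_1q .$$
Both claims follow by taking $M$ large.

(b) The expression equals $\mathbb E[x\,\ell_m'(x)]$. In either class, $x\sim\mathcal N(\bar x,v^2)$ with $|\bar x|\le(\Theta'+d)v$. Since $\varphi$ is Lipschitz and $\ell_m'$ decays exponentially,
$$v\,\mathbb E_j[x\,\ell_m'(x)]=\varphi(\bar x/v)\int_{\mathbb R}x\,\ell_m'(x)\,dx+O(1/v).$$
The integral equals
$$\int_0^\infty x\,\sigma'(x)\big[F_m'(\sigma(x))-F_m'(\sigma(-x))\big]dx.$$
It is positive because $F_m$ is strictly convex for $m\ne a$. ∎

**The vector $w$ is bounded.** We first show that there are $t_0,\Theta',S$ such that, for $t\ge t_0$,
$$v\ge S\ \Longrightarrow\ |u|\le\Theta'v .$$
The lower bound on $u$ is (14). If $L\ge f(a)$ at all times, the upper bound is Lemma 3(a). Otherwise $L$ eventually stays below $f(a)$ by a fixed amount, and the upper bound follows from (13).

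Enlarge $S$ so that Lemma 3(b) applies. After $t_0$, the quantity $u^2+\|w\|^2/\epsilon$ then decreases whenever $v\ge S$. Every such excursion starts either at $t_0$ or at a point with $v=S$ and $|u|\le\Theta'S$. So $w$ is bounded.

**The scalar $u$ is bounded.** It is bounded below by (14). Suppose it is unbounded above. Then (13) and monotonicity of $L$ give $L\ge f(a)$ at all times, so $H(w)\ge-Ce^{-u}$ by Lemma 1. By (11) and compactness, $\|\nabla H(w)\|$ is bounded away from zero whenever $u\ge U$, for some large $U$. Enlarging $U$, Lemma 1 gives, at those times,
$$\frac d{dt}H(w)\le-c_5e^{-u},\qquad \dot u\le Ce^{-u}.$$
Thus $u+(C/c_5)H(w)$ is nonincreasing while $u\ge U$. Since $H(w)$ is bounded, so is $u$, a contradiction.

**Proof of (a).** The trajectory is bounded, and its limit points are critical points of $L$. At such a point, (12) gives $\alpha\Delta=\beta\Sigma w$. Since $\alpha>0$ and $w\in\mathcal C$, we get $w=\kappa\Sigma^{-1}\Delta$ with $\kappa>0$.

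Łojasiewicz's theorem (1984) states that a gradient trajectory converges if it has a limit point near which the objective is real analytic. Our flow is a gradient flow in the coordinates $(u,w/\sqrt\epsilon)$. The function $L$ is analytic for $w\ne0$, because a Gaussian average of a bounded function is analytic in the mean and the positive variance. So the flow converges.

**Proof of (c).** Let $\pi$ range over a compact subset of $(0,a/b)$. Lemmas 1 and 3 and (14) hold uniformly in this range. Consider all critical points of $L$ with $w\in\mathcal C$ and $L\le L(0,0)$. This set does not depend on $\epsilon$.

Lemma 3 and (14) bound $w$ on this set, and (14) then bounds $u$ below. If $u\to\infty$ along a sequence in the set, Lemma 1 would give a limit at which $H=0$ and $\nabla H=0$. This was excluded in A.4 for every $\lambda$. So the set is bounded. Since $R$ is continuous and less than $1$, part (c) follows.

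**Proof of (b).** Work at the limit point. Let
$$Z=\langle\Sigma^{-1}\Delta,\xi\rangle+\big(\nu-\tfrac12\big)d^2 .$$
In class $j$, $Z\sim\mathcal N((j-\frac12)d^2,d^2)$. Also $x=\kappa(z_0-Z)$ for some $z_0$. Define $J$ by $e^J=g(0)/g(b)$, and note that $e^J\le1/(1-\delta_M)$.

*Step 1: the slope.* Criticality gives $\mathbb E[\ell_m'(x)]=\mathbb E[\ell_m'(x)Z]=0$. So $Z$ has the same mean $\bar Z$ under two probability laws: class $1$ reweighted by $pq\,g(pa+qb)$, and class $0$ reweighted by $pq\,g(pa)$.

For class $1$, write $pq=q^2e^x\propto q^2e^{-\kappa Z}$. The factor $q^2$ increases with $Z$, so deleting it can only lower the mean. What remains has density at most $e^J$ with respect to $\mathcal N((\frac12-\kappa)d^2,d^2)$.

Such a reweighting moves the mean by at most $d\sqrt{2J}$. Indeed, if the standardized variable has reweighted mean $\bar G$, Jensen's inequality gives $e^{t\bar G}\le e^{J+t^2/2}$ for all real $t$, so $|\bar G|\le\sqrt{2J}$. Hence
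$$\bar Z\ge\big(\tfrac12-\kappa\big)d^2-d\sqrt{2J}.$$
For class $0$, write $pq=p^2e^{-x}\propto p^2e^{\kappa Z}$, where $p^2$ decreases with $Z$. The same argument gives $\bar Z\le-(\frac12-\kappa)d^2+d\sqrt{2J}$. Therefore
$$\kappa\ge\kappa_0:=\tfrac12-\sqrt{2J}/d .$$

*Step 2: attention as a test.* Let $Y=Z+\zeta/\kappa$, where $\zeta$ is an independent standard logistic variable. Then $\mathbb P(Y<z_0\mid Z)=p$, so $R(\infty)=\mathbb P_1(Y<z_0)$. By symmetry, we can put
$$\mathcal E=\mathbb P_1(Y<0)=\mathbb P_0(Y>0).$$
This is the balanced error of a randomized test between the classes, so $\mathcal E\ge\Phi(-d/2)$. If $\kappa_0\ge0$, then
$$\mathcal E=\mathbb E_1\sigma(-\kappa Z)\le\mathbb E_1e^{-\kappa_0Z}=e^{-\kappa_0(1-\kappa_0)d^2/2}=e^{J-d^2/8}.$$
If $\kappa_0<0$, then $e^{J-d^2/8}>1$, so $\mathcal E\le e^{J-d^2/8}$ still holds.

*Step 3: the location.* Let $n_j$ be the density of $Y$ in class $j$. These are translates, by $\pm d^2/2$, of one even density. That density is log-concave, because convolution preserves log-concavity (Prékopa, 1973). So $n_1/n_0$ is nondecreasing and equals $1$ at $0$.

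We have $n_j(z_0)=\kappa\,\mathbb E_j[pq]$. Also $D_0=D_1$ and
$$g(b)\le g(pa+qb)\le g(a)\le g(pa)\le g(0).$$
Together these give
$$e^\lambda\le n_1(z_0)/n_0(z_0)\le e^{\lambda+J}.$$
Since $\lambda>0$, we get $z_0>0$, and $n_1\le e^{\lambda+J}n_0$ on $[0,z_0]$. Hence
$$\mathcal E\le R(\infty)\le(1+e^{\lambda+J})\,\mathcal E,\qquad \mathbb E_0\,q=\mathbb P_0(Y>z_0)\le\mathcal E .$$
The bounds on $\mathcal E$ from Step 2 now give (b).

**Proof of (d).** At $t=0$ we have $p=q=\frac12$, so $D_1\le e^{-\lambda}D_0$ and $\alpha\le D_0$. By (12),
$$4\dot R(0)=D_0-D_1-(1-\nu)\,\epsilon\,\alpha\|\Delta\|^2\ge D_0\big(1-e^{-\lambda}-\epsilon\|\Delta\|^2\big)>0. \qquad∎$$
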